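\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Up}{\mathrm{Up}}

\title{Learning Monotone Linear Thinking Hierarchies\\ from Answers That Need Not Repeat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd's answers can be ranked by sophistication if each respondent also predicts what others will say. The method of Kong et al.\ does this by counting repeated answers, and sentences rarely repeat. Can the hierarchy still be learned efficiently, with no graded example? We show that it can under two conditions: 1) the hierarchy is monotone in an unknown linear score of a given embedding; 2) the excess of each answer-prediction pair over its reversal is within polynomial factors of what the hierarchy prescribes for independently worded reports. Our algorithm outputs a linear score with ranking error $\varepsilon$, in time polynomial in these factors, the dimension, the bit length and $1/\varepsilon$. It needs no margin, no bound on the number of levels, and no assumption on the shape of the answer distribution. As a special case, linear rankings can be learned to within $\varepsilon$ of optimal error from comparisons of independent items with Massart noise, under every distribution on bounded integer vectors. The analogous classification problem is believed to be intractable. We show that two natural weakenings of our conditions make the ranking problem at least as hard as that one.
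\end{abstract}

\section{Introduction}

When a crowd answers a question that we cannot check, its most common answer may be a shared mistake. Kong, Li, Zhang, Huang and Wu~\cite{kong} proposed a simple remedy. Each respondent gives an answer, and also names an answer that she expects from someone else. Sophisticated people can anticipate naive answers, while naive people cannot anticipate sophisticated ones. The matrix that counts answer-prediction pairs is therefore close to upper-triangular in a suitable order. That order is the \emph{thinking hierarchy}.

The method needs answers to recur. Now consider a question like this one.

\medskip
\textit{Why did our last product launch fail? Answer in one sentence.}
\medskip

\noindent A thousand respondents may write two thousand different sentences. The matrix then records a thousand unrelated pairs and says nothing about how to order two respondents' answers. Kong et al.\ clustered such sentences by hand, and left automatic treatment as a future direction.

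We can represent each sentence by a vector, but two difficulties remain. First, proximity need not reflect sophistication. Two sentences can share a topic and a style and differ only in the idea that matters. Second, a report is a very noisy comparison. Most respondents may predict an answer at their own level, and some may report a pair in the wrong order, at rates that depend on the sentences. In classification, noise of this kind makes even linear rules intractable to learn accurately, under a standard cryptographic assumption~\cite{dkmr}.

\paragraph{Key question} Suppose that some linear score of the embedding orders the levels. Can we find such a score in polynomial time from ungraded answer-prediction pairs, however the answers are distributed?

\paragraph{Our approach} We discard the symmetric part of the answer-prediction matrix and study the remainder, the \emph{net flow}. We assume that the flow is comparable to a product distribution times an unknown function that is monotone in the score (Assumption~\ref{as:key}). Under this assumption the answer is yes (Theorem~\ref{thm:main}).

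On any set of pairs that is closed under reversal, the average of ``answer minus prediction'' has non-negative inner product with the true score. To refute a candidate score, we therefore look for a set on which this average points against the candidate. We find one in two steps.

First, we build a polynomial list of ellipsoids, called \emph{windows}. If the candidate makes many mistakes, then in some window many of them are large relative to the window. This step replaces a margin assumption.

Second, an auxiliary perceptron cuts the window into slabs, and updates only on pairs that lie in a common slab. It finds slabs inside which the flow descends very little. A four-point inequality then shows that substantial flow between two such slabs runs almost entirely one way. Some pair of slabs thus refutes the candidate. The ellipsoid method turns these refutations into a learning algorithm.

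The result is about polynomial-time solvability. The polynomial has a very large degree, and we do not propose the algorithm for practical use.

\subsection{Related work}

\paragraph{Aggregation with predictions} Prelec, Seung and McCoy~\cite{prelec} use predicted vote shares to correct a mistaken majority on a multiple-choice question. Kong and Schoenebeck~\cite{ks} elicit expertise when experts can reason about all less expert agents, in the spirit of cognitive hierarchy theory~\cite{chc}. The algorithms of~\cite{kong} take time exponential in the number of distinct answers, and rank only answers that were observed. Their model allows the top type to overlook a low type that a middle type predicts. Our monotonicity condition excludes this pattern. Proposition~\ref{prop:hard} shows that, in our noisy setting, the condition cannot simply be removed.

\paragraph{Learning from several views} Co-training learns from unlabeled pairs that share a label~\cite{bm}. Polynomial-time algorithms for two linearly separated classes are known under conditional independence~\cite{bb}, and under weak dependence for centered data with a margin~\cite{bman}. Steinhardt and Liang~\cite{sl} handle several classes with three independent views and a seed model. Those methods exploit agreement between views. We use only asymmetry, so reports at the same level may be arbitrarily dependent.

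\paragraph{Noisy linear classification and ranking} Under Massart noise, each label is flipped with an unknown, example-dependent probability of at most $e_0<1/2$. For arbitrary distributions, halfspaces can be learned to error $e_0+\varepsilon$~\cite{dgt,ckmy}, which can be far above the optimum. Near-optimal error is attainable for structured distributions~\cite{abhu,dktz}, but is hard in general if Learning with Errors is subexponentially hard~\cite{dkmr}. Related ranking results assume Gaussian features~\cite{fkkt}, choose which comparisons to query~\cite{hklm}, or treat a fixed list of items~\cite{shah}. To our knowledge, Corollary~\ref{cor:comp} is the first polynomial-time guarantee of near-optimal error for random comparisons with Massart noise under arbitrary item distributions.

Several tools are borrowed. Outlier removal with a determinant potential comes from~\cite{bfkv,dv}. Cutting planes and reweighted averages as certificates appear in~\cite{cohen,ckmy,dkktz}, and learning from a thin band appears in~\cite{abhu,dktz}. Our four-point inequality is a weighted version of the axiom for interval orders~\cite{fishburn}.

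\section{Learning Thinking Hierarchy from Sentences}

Section~\ref{sec:model} gives the model and Section~\ref{sec:proxy} describes the samples. Section~\ref{sec:windows} constructs the windows, and Section~\ref{sec:infer} gives the algorithm and the main theorem.

\subsection{Thinking hierarchy}\label{sec:model}

We identify a sentence with its embedding, stored in fixed-point arithmetic. The possible answers thus form a set $A\subseteq\mathbb Z^d\cap[-2^b,2^b]^d$, which is unknown and may be exponentially large.

\paragraph{Generating answers and predictions} A respondent reports an answer $a$ and a prediction $g$, drawn from a distribution $M$ on $A\times A$. We also fix a reference distribution $D$ on $A$ from which we can sample. It can be the distribution of the answers, or that of answers and predictions pooled together. We write $D^2(x,x')=D(x)D(x')$.

\begin{definition}[Net flow]
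The net flow from $x$ to $x'$ is $N(x,x')=\max\{M(x,x')-M(x',x),\,0\}$.
\end{definition}

\begin{definition}[Monotone linear hierarchy]
Let $K:A\times A\to[0,1]$ satisfy $K(x,x)=0$ for all $x$. A vector $u\in\R^d$ is \emph{compatible} with $K$ if
\[
u\cdot y\ge u\cdot x\ \text{ and }\ u\cdot y'\le u\cdot x'\quad\Longrightarrow\quad K(y,y')\ge K(x,x').
\]
We call $K$ a monotone linear hierarchy if it has a compatible vector.
\end{definition}

Here $K(x,x')$ measures how clearly $x$ is more sophisticated than $x'$. Taking $y=y'=x'$ shows that, for compatible $u$,
\begin{equation}\label{eq:down}
K(x,x')>0\quad\Longrightarrow\quad u\cdot x>u\cdot x'.
\end{equation}

\paragraph{Key assumption: the flow follows the hierarchy}
\begin{assumption}\label{as:key}
There are a monotone linear hierarchy $K$ and numbers $0<\alpha\le1\le\beta$ such that
\[
\alpha\,K(x,x')\,D^2(x,x')\ \le\ N(x,x')\ \le\ \beta\,K(x,x')\,D^2(x,x')\qquad\text{for all }x,x'\in A.
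\]
\end{assumption}

The learner is told $\alpha$ and $\beta$, but not $K$ or $u$. Within the two bounds the flow can vary adversarially from pair to pair. The symmetric part of $M$ is unrestricted. For instance, respondents may paraphrase their own answers or reverse their pairs, provided that the net flow obeys the bounds.

\begin{example}[Thinking types]\label{eg:types}
In the hard-clustering model of~\cite{kong}, the oracles $w_t$ are distributions with disjoint supports. A respondent has type $t$ with probability $p_t>0$ and answers from $w_t$. With probability $p_{t\to t'}$ she predicts from $w_{t'}$, where $t'$ is never above $t$. Suppose that some linear score strictly orders the supports by type, and that $\alpha\le p_{t\to t'}/p_{t'}\le\beta$ whenever $t$ is above $t'$.

Let $D=\sum_tp_tw_t$, and let $K(x,x')$ indicate that the type of $x$ is above that of $x'$. Within a type $M$ is symmetric, and from $t$ down to $t'$ we have $N/D^2=p_{t\to t'}/p_{t'}$. Hence Assumption~\ref{as:key} holds. If respondents predict lower types in proportion to their frequencies, as in~\cite{chc}, we can take $\alpha=1$ and let $1/\beta$ be the share of the lowest type.
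\end{example}

The \emph{error} of a score $v\in\R^d$ is
\[
\err(v)=\E_{(x,x')\sim D^2}\big[K(x,x')\,\one\{v\cdot x\le v\cdot x'\}\big].
\]
For any $h:A\to\R$, the upper-triangular mass is $\Up(h)=\Pr[h(a)>h(g)]+\frac12\Pr[h(a)=h(g)]$. A set $F$ of pairs is \emph{symmetric} if it is closed under reversal. Its \emph{drift} is $\Delta(F)=\E_M[(a-g)\one_F(a,g)]$.

\begin{claim}\label{cl:basic}
Under Assumption~\ref{as:key}, every symmetric $F$ has $\Delta(F)=\sum_{(x,x')\in F}N(x,x')(x-x')$, and $u\cdot\Delta(F)\ge0$ for every compatible $u$. Moreover, $\Up(x\mapsto v\cdot x)\ge\max_h\Up(h)-\beta\,\err(v)$.
\end{claim}

\begin{proof}
The measure $M-N$ is symmetric, so it contributes nothing to $\Delta(F)$. The sign of $u\cdot\Delta(F)$ follows from~\eqref{eq:down}. The measure $M-N$ contributes exactly half its mass to $\Up(h)$ for every $h$. The flow contributes at most its whole mass, and $v$ loses at most $\beta\,\err(v)$ of that mass.
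\end{proof}

\subsection{A proxy for the distributions $M$ and $D$}\label{sec:proxy}

Let $\hat M$ and $\hat D$ be the empirical distributions of $n$ independent draws from $M$ and $n$ independent draws from $D$. The two samples may come from the same respondents. Let $\hat\Delta(F)$ be the drift under $\hat M$.

Call a subset of $\R^d$ or $\R^{2d}$ \emph{simple} if it is a Boolean combination of at most $20$ polynomial inequalities of degree at most two. The samples are \emph{representative} if $\hat D$ and $\hat M$ are within $\eta$ of $D$ and $M$ on every simple set. Simple sets have VC dimension $O(d^2)$. By uniform convergence~\cite{ab}, a sample size $n=O((d^2+\log(1/\gamma))/\eta^2)$ makes the samples representative with probability at least $1-\gamma$. Everything after the sampling is deterministic.

The parameter $\eta$, and the parameters $\mu_1,\mu_2,\rho,\delta,\tau$ below, are inverse polynomials fixed in Appendix~\ref{app:alg}.

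\subsection{Windows}\label{sec:windows}

We regard the $n$ draws from $D$ as distinct elements, even when their values coincide.

\begin{definition}[Core]
A subset $C$ of this sample is $\mu$-stable if
\[
\mu n\,f(x)^2\le\sum_{y\in C}f(y)^2\qquad\text{for every $x\in C$ and every affine function $f$.}
\]
A union of stable sets is stable, so each subset $X$ has a largest $\mu$-stable subset, $\core_\mu(X)$.
\end{definition}

A point that violates the inequality in $X$ belongs to no stable subset of $X$. We can therefore compute the core by deleting violators one at a time. Taking $f=1$ shows that a non-empty stable set has at least $\mu n$ elements.

\begin{definition}[Window]
Let $C$ be non-empty and $\mu$-stable, with mean $\bar x$. Put
\[
S=\frac1{\mu n}\sum_{y\in C}(y-\bar x)(y-\bar x)^\top,\qquad |w|=\sqrt{w^\top Sw},\qquad \|z\|=\sqrt{z^\top S^+z},
\]
where $w\in\R^d$, $z$ lies in the range of $S$, and $S^+$ is the pseudo-inverse. The window of $C$ is the ellipsoid $\Omega=\{\bar x+z:\ z\in\mathrm{range}(S),\ \|z\|\le1\}$.
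\end{definition}

We have $\|z\|=\max_{|w|\le1}w\cdot z$, and stability gives $C\subseteq\Omega$. We write $|w|_C$ when several windows are in use.

Let $v$ be a score that is injective on $A$, and sort the sample by increasing $v\cdot x$. An \emph{interval} of a sorted set is a set of consecutive elements. For every interval $I$ of the sample and every interval $I'$ of $\core_{\mu_1}(I)$, take the window of $\core_{\mu_2}(I')$ if this core is non-empty. These at most $n^4$ ellipsoids are the \emph{windows of $v$}.

\begin{proposition}[Mistakes are large in some window]\label{prop:zoom}
Suppose that the samples are representative, $u$ is compatible with $K$, and $v$ is injective on $A$. Every window of $v$ satisfies
\begin{equation}\label{eq:spread}
D\{x\in\Omega:\ w\cdot(x-\bar x)\ge\rho|w|\}\ge\rho\qquad\text{whenever }|w|>0.
\end{equation}
If $\err(v)>\varepsilon$, then some window of $v$ has $|u|>0$, $|v|>0$ and $D^2(W)\ge\rho$, where
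\[
W=\{(x,x')\in(A\cap\Omega)^2:\ K(x,x')\ge\rho,\ \ u\cdot(x-x')\ge\rho|u|,\ \ v\cdot(x-x')\le-\rho|v|\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:proofs}.

\subsection{Inferring the thinking hierarchy}\label{sec:infer}

In a window $\Omega$, a vector $w$ defines the \emph{cells} $\{x\in\Omega: j\delta\le w\cdot(x-\bar x)<(j+1)\delta\}$ for $j\in\mathbb Z$. A cell $Y$ is \emph{heavy} if $\hat D(Y)\ge\delta^2$.

\paragraph{Refutation Algorithm $\mathrm{Refute}(v,\Omega)$} The input is a score $v$ and a window with $|v|>0$. Start from $w_1=0$. For $i=1,\dots,\delta^{-2}$, do the following.
\begin{enumerate}
\item For every ordered pair of distinct heavy cells $Y,Y'$ of $w_i$, let $F$ consist of the pairs $(x,x')\in Y\times Y'$ with $v\cdot x<v\cdot x'$, together with their reversals. If $v\cdot\hat\Delta(F)\le-2\tau|v|$, return
\[
c=\hat\Delta(F)+\tfrac\tau2\,\hat\Delta(\Omega\times\Omega).
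\]
\item Set $w_{i+1}=w_i+\frac{\delta}{4\beta}S^+G_i$, where $G_i=\sum_Y\hat\Delta(Y\times Y)/\hat D(Y)$ and the sum is over the heavy cells of $w_i$.
\end{enumerate}
If the loop ends, return nothing. The second term of $c$ compensates for sampling error, so that the resulting constraint is exactly valid.

\begin{proposition}[Refutation]\label{prop:refute}
Suppose that Assumption~\ref{as:key} holds, the samples are representative, $\Omega$ satisfies~\eqref{eq:spread}, and $|v|>0$.
\begin{enumerate}
\item[(a)] Any returned vector $c$ has $v\cdot c<0$, and $u\cdot c\ge0$ for every compatible $u$.
\item[(b)] If some compatible $u$ has $|u|>0$ and $D^2(W)\ge\rho$, then a vector is returned.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:proofs}, rests on the next inequality. For compatible $u$, define
\[
\psi(x,x')=K(x,x')\;u\cdot(x-x'),
\]
which is non-negative by~\eqref{eq:down}.

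\begin{lemma}[Four-point inequality]\label{lem:four}
For all $x,y,x',y'\in A$,
\[
\psi(x,y)+\psi(y',x')\ \ge\ \psi(x,x')\,K(y',y).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\min\{K(x,x'),K(y',y)\}$. We may assume $\kappa>0$. If $K(x,y)<\kappa$, then $K(x,y)<K(y',y)$ forces $u\cdot y'>u\cdot x$, and so $\psi(y',x')\ge\psi(x,x')$. If $K(y',x')<\kappa$, then similarly $u\cdot y<u\cdot x'$, and so $\psi(x,y)\ge\psi(x,x')$. Otherwise the left side is at least
\[
\kappa\,[u\cdot(x-x')+u\cdot(y'-y)]\ge\kappa\;u\cdot(x-x'),
\]
and $\kappa\ge K(x,x')K(y',y)$.
\end{proof}

Think of $x,y$ as lying in one cell and $x',y'$ in another. Flow in both directions between the cells then forces flow inside one of them.

\paragraph{Sentence-Ranking Algorithm} Run the ellipsoid method over scores. Perturb each proposal slightly, to a score $v$ that is injective on $A$. Run $\mathrm{Refute}(v,\Omega)$ on every window of $v$ with $|v|>0$. If a vector is returned, use it as a cutting plane. Otherwise output $v$.

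\paragraph{Theoretical justification} The two propositions show that every inaccurate score is refuted, and that no cut removes a compatible score.

\begin{theorem}\label{thm:main}
Let $A\subseteq\mathbb Z^d\cap[-2^b,2^b]^d$, and let $M$ and $D$ satisfy Assumption~\ref{as:key}. Given $d,b,\alpha,\beta$ and $\varepsilon,\gamma\in(0,1)$, the Sentence-Ranking Algorithm has sample size and running time
\[
\mathrm{poly}\big(d,\ b,\ 1/\alpha,\ \beta,\ 1/\varepsilon,\ \log(1/\gamma)\big).
\]
With probability at least $1-\gamma$, it outputs $v$ with $\err(v)\le\varepsilon$. The upper-triangular mass of $v$ is then within $\beta\varepsilon$ of the best among all rankings of $A$.
\end{theorem}

\section{Case Studies}

We apply the theorem to two settings and then examine its assumption. All three studies are theoretical.

\paragraph{Study 1: thinking types} The learned score sorts answers that it has never seen.

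\begin{corollary}
In the setting of Example~\ref{eg:types}, one can learn a score in time $\mathrm{poly}(d,b,1/\alpha,\beta,m,1/\gamma)$ with the following property. With probability at least $1-2\gamma$, among $m$ fresh answers it places every answer above all answers of lower types.
\end{corollary}

\begin{proof}
Take $\varepsilon=\gamma/m^2$ and apply a union bound over the ordered pairs of fresh answers.
\end{proof}

In particular, the top-ranked answer comes from the highest type present, even if only one of the $m$ respondents has that type. The algorithm is not told the number of types.

\paragraph{Study 2: noisy comparisons} Draw two items independently from any distribution $D$ on $A$, and let a judge choose a winner. If $u\cdot x\ge u\cdot x'$, then $x$ wins with probability $\frac12+e(x,x')$, where $e\ge0$ and $e=0$ on ties.

\begin{corollary}\label{cor:comp}
In each case below, one can find with high probability a linear score whose error in predicting the winner is within $\varepsilon$ of the Bayes optimum.
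\begin{enumerate}
\item[(a)] Massart noise: the item with the strictly lower score wins with an arbitrary pair-dependent probability of at most $e_0<1/2$. The time is $\mathrm{poly}(d,b,1/\varepsilon,1/(1-2e_0))$.
\item[(b)] Strong stochastic transitivity: $e$ is an unknown function of $(u\cdot x,u\cdot x')$, non-decreasing in the first argument and non-increasing in the second. The time is $\mathrm{poly}(d,b,1/\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Treat the winner as the answer and the loser as the prediction. A random member of a pair has distribution $D$. We have $N=4eD^2$ when $u\cdot x\ge u\cdot x'$, and $N=0$ otherwise. In (a), take $K=\one\{u\cdot x>u\cdot x'\}$, $\alpha=1-2e_0$ and $\beta=2$. In (b), take $K=2e$, extended by zero, with $\alpha=1$ and $\beta=2$. Prediction accuracy equals $\Up$, and $u$ is Bayes optimal. Apply Theorem~\ref{thm:main} with error $\varepsilon/2$.
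\end{proof}

\paragraph{Study 3: weaker assumptions} In \emph{Massart classification}, $x$ is drawn from an arbitrary distribution $D_0$ on bounded integer vectors. The target is $f(x)=\mathrm{sign}(u\cdot x)$, where $u\cdot x\ne0$ on the support. Its value is flipped with probability $e(x)\le e_0<1/2$. The goal is to agree with $f$ with probability at least $1-\varepsilon$. This is the problem shown to be hard in~\cite{dkmr}, where the examples are real vectors.

\begin{proposition}\label{prop:hard}
Massart classification would be solvable in polynomial time if Theorem~\ref{thm:main} held under either of the following weakenings.
\begin{enumerate}
\item[(a)] Compatibility is replaced by~\eqref{eq:down} alone.
\item[(b)] $K$ is the indicator for two linearly separated levels, and the bounds on $N$ are required only for pairs in different levels.
\end{enumerate}
\end{proposition}

\section{Discussion}

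Under Assumption~\ref{as:key}, one prediction per respondent suffices to learn a hierarchy over an exponentially large answer space in polynomial time. No answer needs to be graded, clustered or repeated.

The result has clear limits. The embedding must make sophistication linear, respondents are not strategic, and we have not tested the assumption on human data. The most pressing question is whether a low-degree polynomial is possible. Another concerns the exact model of~\cite{kong} when some types overlook others. Proposition~\ref{prop:hard}(a) uses reversed pairs, so it does not rule out an efficient algorithm there.

\appendix

\section{Sentence-Ranking Algorithm}\label{app:alg}

\paragraph{Parameters} By weakening them, we may assume that $1/\alpha$, $\beta$ and $1/\varepsilon$ are integers. Put
\[
L=\big\lceil2(d+1)^2\ln\big(n(d+1)4^b\big)\big\rceil,\qquad \mu(\pi)=\frac{\pi^2}{32L},\qquad\zeta(\pi)=\frac{\pi\,\mu(\pi)}{16}.
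\]
Write $\mu_j=\mu(\pi_j)$ and $\zeta_j=\zeta(\pi_j)$, and define in order
\[
\pi_1=\frac\varepsilon4,\qquad\pi_2=\frac{\mu_1\zeta_1^2}{54},\qquad\rho=\frac{\mu_2\zeta_2}{12},\qquad\xi=\frac{\alpha\rho^6}{32\beta},
\]
\[
\frac1\delta=\Big\lceil\frac{4096\beta^2}{\alpha^2\rho^7}\Big\rceil,\qquad\tau=\frac{\alpha\rho^3\delta^4}{64},\qquad\eta=\frac{\alpha\rho^2\tau^2}{100\beta}.
\]
Note that $\eta\le\min\{\varepsilon/8,\ \rho/2,\ \delta^5/8,\ \tau/4\}$. The value $1/\eta$ depends only polylogarithmically on $n$. Hence some $n$ within the bound of Theorem~\ref{thm:main} meets the requirement of Section~\ref{sec:proxy} and also has $\mu_1n\ge\mu_2n\ge4$.

\paragraph{Arithmetic} Write $\tilde x=(x,1)$ and $T_X=\sum_{y\in X}\tilde y\tilde y^\top$. A point $x\in X$ violates $\mu$-stability exactly when its leverage $\tilde x^\top T_X^+\tilde x$ exceeds $1/(\mu n)$. Cores, windows and cells are therefore computed by rational linear algebra. The comparison with $|v|$ is made by squaring. Each $G_i$ is a sum of integer vectors divided by integers at most $n$, so all numbers have polynomial bit length.

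\paragraph{The ellipsoid method} We use the central-cut method~\cite[Theorem 3.2.1]{gls} in the following form. Let $\mathcal U\subset\R^d$ be an unknown closed convex set of volume at least $2^{-B}$, inside the ball of radius $2^B$ about the origin. The method proposes rational points $v_0$ with rational tolerances $\theta>0$. A valid reply is a non-zero rational vector $c$ with
\[
c\cdot(u-v_0)\ge-\theta\|c\|_\infty\qquad\text{for all }u\in\mathcal U.
\]
At most $\mathrm{poly}(d,B)$ proposals can receive valid replies. The running time is polynomial in $d$, $B$ and the lengths of the replies.

\paragraph{Breaking ties} Let $q$ be a common denominator of the coordinates of $v_0$, and let $h=(1,Q,\dots,Q^{d-1})$ with $Q=2^{b+2}$. For distinct $x,x'\in A$ we have $0<|h\cdot(x-x')|<Q^d$. Set
\[
v=v_0+Q^{-d}\min\{\theta,1/q\}\,h.
\]
The number $v_0\cdot(x-x')$ is zero or has absolute value at least $1/q$, so $v$ is injective on $A$. Also $\|v-v_0\|_1\le\theta$.

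\section{Proofs}\label{app:proofs}

We begin with three lemmas about the sample. They assume $\mu n\ge4$.

\begin{lemma}[Stable sets are spread]\label{lem:spread}
If $C$ is non-empty and $\mu$-stable, and $|w|>0$, then at least $\mu n/4$ of its points satisfy $w\cdot(x-\bar x)\ge\mu|w|/4$.
\end{lemma}

\begin{proof}
The values $s=w\cdot(x-\bar x)/|w|$ lie in $[-1,1]$ and sum to zero. Their squares sum to $\mu n$, so their positive parts sum to at least $\mu n/2$. Values below $\mu/4$ contribute at most $\mu n/4$ to that sum, and every other value contributes at most one.
\end{proof}

\begin{lemma}[Deletion budget]\label{lem:budget}
Delete points one at a time from a subset of the sample, in any order. At most $L\mu n$ of them violate $\mu$-stability at the time of their deletion.
\end{lemma}

\begin{proof}
For non-empty $X$, let $P(X)$ be the product of the non-zero eigenvalues of $T_X$. It is a sum of principal minors, hence a positive integer, and it is at most $(n(d+1)4^b)^{d+1}$. A deletion that preserves the rank multiplies $P$ by one minus the leverage of the deleted point. This factor is always at most $1$, and for a violator it is at most $e^{-1/(\mu n)}$. So at each of the at most $d+1$ ranks, at most $1+\mu n(d+1)\ln(n(d+1)4^b)$ violators are deleted.
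\end{proof}

A \emph{balanced split} divides a sorted set into an initial and a final segment, each with at least $\mu n/4$ elements. Every non-empty $\mu$-stable set has one. A split \emph{separates} a pair if one member lies in each segment.

\begin{lemma}[Splitting]\label{lem:split}
Let $X$ be a sorted subset of the sample, and let $\Pi\subseteq X\times X$ contain at least $\pi n^2$ pairs. Put $\mu=\mu(\pi)$ and $\zeta=\zeta(\pi)$. There is an interval $I$ of $X$ such that $\core_\mu(I)$ is non-empty and each of its balanced splits separates at least $\zeta n^2$ pairs of $\Pi$.
\end{lemma}

\begin{proof}
Suppose instead that every non-empty core of an interval has a balanced split that separates fewer than $\zeta n^2$ pairs. Build a tree of pieces with root $X$. Call a piece large if it has more than $\pi n/4$ elements. For each large piece, delete violators until its core remains. If the core is non-empty, divide it by such a split, and make the two segments its children.

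This is well defined, because every piece $Z$ satisfies $\core_\mu(I)\subseteq Z\subseteq I$ for some interval $I$, and so has the same core as $I$. The property passes to children since $\core_\mu(I')\subseteq\core_\mu(I)\cap I'$ whenever $I'\subseteq I$.

Every pair of $\Pi$ falls into at least one of three classes.
\begin{itemize}
\item \emph{Pairs separated by a split.} The leaves are disjoint and have at least $\mu n/4$ elements each. So there are at most $4/\mu$ splits. Together they separate at most $4\zeta n^2/\mu=\pi n^2/4$ pairs.
\item \emph{Pairs with a deleted member.} Large pieces with no large child are disjoint, so there are at most $4/\pi$ of them. The paths from the root to these pieces cover all large pieces. Lemma~\ref{lem:budget} applies along each path, if we treat the removal of a sibling as further deletions. Thus at most $4L\mu n/\pi=\pi n/8$ points are deleted in total. They belong to at most $\pi n^2/4$ pairs.
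\item \emph{Pairs inside a leaf that is not large.} There are at most $\pi n^2/4$ of these.
\end{itemize}
This gives $|\Pi|\le3\pi n^2/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zoom}]
A window is defined by two quadratic inequalities. By Lemma~\ref{lem:spread} and representativeness, the set in~\eqref{eq:spread} has mass at least $\mu_2/4-\eta\ge\rho$.

For the second statement we need to pass between $D^2$ and $\hat D^2$. Suppose that every section of a set of pairs, in either coordinate, agrees on $A$ with a simple set. Replacing one factor at a time shows that its masses under $D^2$ and $\hat D^2$ differ by at most $2\eta$. By compatibility, each section of $\{K\ge\kappa\}$ agrees on $A$ with a halfspace. So this applies to the two sets for which we use it below.

Assume $\err(v)>\varepsilon$. The pairs with $K(x,x')\ge\varepsilon/2$ and $v\cdot x\le v\cdot x'$ have $D^2$-mass at least $\varepsilon/2$. The set $\Pi_1$ of such pairs in the sample therefore has at least $\pi_1n^2$ elements. For each of them $u\cdot x>u\cdot x'$, and $v\cdot x<v\cdot x'$ by injectivity.

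\emph{Step 1: large gaps in $u$.} Apply Lemma~\ref{lem:split} to the sample and $\Pi_1$, and let $C_1$ be the resulting core. It contains a pair of $\Pi_1$, so $|u|_{C_1}>0$. Put $s(x)=u\cdot(x-\bar x)/|u|_{C_1}$, where $\bar x$ is the mean of $C_1$. Fix $t\in(-\mu_1/4,\mu_1/4)$ and let
\[
C^+=\{x\in C_1:s(x)>t\},\qquad C^-=C_1\setminus C^+.
\]
Let $\sigma_tn^2$ be the number of pairs of $\Pi_1$ in $C^+\times C^-$. Let $P$ consist of the first $|C^-|$ elements of $C_1$ in the order of $v$. Lemma~\ref{lem:spread}, applied to $u$ and $-u$, shows that $(P,C_1\setminus P)$ is a balanced split. It therefore separates at least $\zeta_1n^2$ pairs $(x,x')\in\Pi_1$. Each of them has $x\in P$, $x'\notin P$ and $s(x)>s(x')$.

We bound their number from above, using $|C^+\cap P|=|C^-\setminus P|$. At most $\sigma_tn^2$ of them lie in $C^+\times C^-$. If both members lie in $C^+$, then compatibility puts $x$ in
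\[
H=\{x\in C^+\cap P:\ K(x,y)\ge\varepsilon/2\text{ for all }y\in C^-\}.
\]
Now $H\times(C^-\setminus P)\subseteq\Pi_1$ and $|C^-\setminus P|\ge|H|$. Hence $|H|\le\sqrt{\sigma_t}\,n$, and there are at most $\sqrt{\sigma_t}\,n^2$ such pairs. If both members lie in $C^-$, then $x'$ belongs to
\[
H'=\{x'\in C^-\setminus P:\ K(y,x')\ge\varepsilon/2\text{ for all }y\in C^+\}.
\]
Since $(C^+\cap P)\times H'\subseteq\Pi_1$, the same bound holds. Therefore $\zeta_1\le3\sqrt{\sigma_t}$.

Integrating $\sigma_t\ge\zeta_1^2/9$ over $t$ gives
\[
\sum_{(x,x')\in\Pi_1\cap C_1^2}\big(s(x)-s(x')\big)\ \ge\ \frac{\mu_1\zeta_1^2}{18}\,n^2=3\pi_2n^2.
\]
Each term is at most $2$. So the set $\Pi_2$ of these pairs with $s(x)-s(x')\ge\pi_2$ has at least $\pi_2n^2$ elements.

\emph{Step 2: large gaps in $v$.} Apply Lemma~\ref{lem:split} to $C_1$ and $\Pi_2$, and let $C_2\subseteq C_1$ be the resulting core. Its window is a window of $v$. It contains a pair of $\Pi_2$, so $|u|_{C_2}$ and $|v|_{C_2}$ are positive.

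For each $t\in(-\mu_2/4,\mu_2/4)$, split $C_2$ according to whether $v\cdot x$ exceeds its mean on $C_2$ by more than $t|v|_{C_2}$. This split is balanced by Lemma~\ref{lem:spread}, so it separates at least $\zeta_2n^2$ pairs of $\Pi_2$. Integrating over $t$ gives
\[
\sum_{(x,x')\in\Pi_2\cap C_2^2}\frac{v\cdot(x'-x)}{|v|_{C_2}}\ \ge\ \frac{\mu_2\zeta_2}2\,n^2=6\rho n^2.
\]
Each term is at most $2$, so at least $2\rho n^2$ terms are at least $\rho$.

The sum of squared deviations from the mean cannot increase on passing to a subset. Hence $\mu_2|u|_{C_2}^2\le\mu_1|u|_{C_1}^2$, and every pair of $\Pi_2$ has
\[
u\cdot(x-x')\ge\pi_2\sqrt{\mu_2/\mu_1}\;|u|_{C_2}\ge\rho|u|_{C_2}.
\]
It also has $K(x,x')\ge\varepsilon/2\ge\rho$. Thus $\hat D^2(W)\ge2\rho$, and $D^2(W)\ge2\rho-2\eta\ge\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refute}]
Scale $v$ so that $|v|=1$. Every set $F\subseteq\Omega^2$ whose drift the algorithm computes is defined by at most $18$ inequalities. If $|w|\le1$, then $w\cdot(a-g)\in[-2,2]$ on $F$. Integrating over the level sets of this function gives
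\begin{equation}\label{eq:est}
\|\hat\Delta(F)-\Delta(F)\|\le4\eta.
\end{equation}

\emph{Part (a).} Since $\|\hat\Delta(\Omega^2)\|\le2$, we have $v\cdot c\le-2\tau+\tau<0$. Let $u$ be compatible. If $|u|=0$, then $u\cdot c=0$ because $c$ lies in the range of $S$. Otherwise scale $u$ so that $|u|=1$, and put $s(x)=u\cdot(x-\bar x)$.

The set $F$ that produced $c$ has $\|\Delta(F)\|\ge2\tau-4\eta\ge\tau$. By Claim~\ref{cl:basic} and the upper bound on $N$,
\[
\sum_{\Omega^2}KD^2\ge\frac{\tau}{2\beta}.
\]
For all $x,x'\in A$, and all $y,y'\in A$ with $s(y)\ge\rho$ and $s(y')\le-\rho$, we have
\[
\psi(x,x')+\psi(y,x')+\psi(x,y')\ge\rho K(x,x').
\]
To see this, assume $K(x,x')>0$. If $s(x')>0$, the third term suffices. If $s(x')\le0$ and $s(x)\le\rho$, the second suffices. In the remaining case the first suffices.

Average the inequality over $y$ and $y'$ drawn from $D$ conditioned on $\Omega\cap\{s\ge\rho\}$ and on $\Omega\cap\{s\le-\rho\}$. Both sets have mass at least $\rho$ by~\eqref{eq:spread}. Then sum over $(x,x')\in\Omega^2$ with weights $D^2$. This gives
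\[
\Big(1+\frac2\rho\Big)\sum_{\Omega^2}\psi D^2\ge\frac{\rho\tau}{2\beta},\qquad\text{and hence}\qquad u\cdot\Delta(\Omega^2)\ge\alpha\sum_{\Omega^2}\psi D^2\ge\frac{\alpha\rho^2\tau}{6\beta}.
\]
Since $u\cdot\Delta(F)\ge0$, estimate~\eqref{eq:est} yields $u\cdot c\ge\alpha\rho^2\tau^2/(12\beta)-6\eta\ge0$.

\emph{Part (b).} Scale $u$ so that $|u|=1$, and suppose that nothing is returned.

\emph{Step 1: some iterate has little flow inside its cells.} There are at most $\delta^{-2}$ heavy cells, and each has $\frac12\le D(Y)/\hat D(Y)\le\frac32$. Define $\bar G_i$ like $G_i$, with $\Delta$ in place of $\hat\Delta$. By~\eqref{eq:est},
\[
\|G_i-\bar G_i\|\le4\eta\delta^{-4}\le\delta/2.
\]
The flow inside a cell $Y$ has mass at most $\beta D(Y)^2$. Pairs in $Y$ have $\|x-x'\|\le2$ and $w_i\cdot(x-x')\le\delta$. Therefore $\|\bar G_i\|\le3\beta$ and $w_i\cdot\bar G_i\le\frac32\beta\delta$. If $|w_i|\le2$, it follows that $\|G_i\|\le4\beta$ and $w_i\cdot G_i\le3\beta\delta$, so
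\[
|w_{i+1}|^2=|w_i|^2+\frac\delta{2\beta}\,w_i\cdot G_i+\frac{\delta^2}{16\beta^2}\|G_i\|^2\le|w_i|^2+3\delta^2.
\]
By induction, $|w_i|\le2$ for all $i\le T+1$, where $T=\delta^{-2}$. Hence
\[
\frac\delta{4\beta}\sum_{i=1}^Tu\cdot G_i=u^\top Sw_{T+1}\le2.
\]
Some $i$ therefore has $u\cdot G_i\le8\beta\delta$, and so $u\cdot\bar G_i\le9\beta\delta$. Fix this $i$.

For heavy cells, write $\E_{Y\times Y'}$ for expectation under $D^2$ conditioned on $Y\times Y'$, and put $J(Y)=\E_{Y\times Y}\psi$. The lower bound on $N$ gives
\[
\sum_{Y\text{ heavy}}D(Y)J(Y)\le\frac2\alpha\,u\cdot\bar G_i\le\frac{18\beta\delta}\alpha.
\]

\emph{Step 2: two good cells contain many mistakes.} Call a cell good if it is heavy and $J(Y)\le\xi$. Since $|w_i|\le2$, there are at most $5/\delta$ non-empty cells. Those that are not heavy have total mass at most $10\delta$. By Markov's inequality, the cells that are not good have total mass at most
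\[
10\delta+\frac{18\beta\delta}{\alpha\xi}\le\frac{896\beta^2\delta}{\alpha^2\rho^6}\le\frac\rho4.
\]
So pairs of good cells carry at least $\rho/2$ of the mass of $W$. Choose good cells $Y,Y'$ with $\E_{Y\times Y'}\one_W\ge\rho/2$. Then $\E_{Y\times Y'}\psi\ge\rho^3/2>\xi$, and in particular $Y\ne Y'$.

\emph{Step 3: little flow runs back.} Average Lemma~\ref{lem:four} over four independent points, with $x,y$ drawn from $D$ conditioned on $Y$ and $x',y'$ from $D$ conditioned on $Y'$. We obtain
\[
2\xi\ge J(Y)+J(Y')\ge\E_{Y\times Y'}\psi\cdot\E_{Y'\times Y}K,\qquad\text{so}\qquad\E_{Y'\times Y}K\le\frac{4\xi}{\rho^3}.
\]
Let $F$ be the set tested for $(Y,Y')$, and expand $v\cdot\Delta(F)$ by Claim~\ref{cl:basic}. The pairs of $F$ in $Y\times Y'$ contribute non-positive terms, and they include $W\cap(Y\times Y')$. The other pairs of $F$ lie in $Y'\times Y$ and have $v\cdot(x-x')\le2$. Therefore
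\[
v\cdot\Delta(F)\le D(Y)D(Y')\Big(-\frac{\alpha\rho^3}2+\frac{8\beta\xi}{\rho^3}\Big)=-\frac{\alpha\rho^3}4D(Y)D(Y')\le-\frac{\alpha\rho^3\delta^4}{16}=-4\tau.
\]
By~\eqref{eq:est}, $v\cdot\hat\Delta(F)\le-3\tau$. The algorithm would have returned a vector, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ be compatible. Consider the system $u'\cdot(x-x')\ge1$, taken over all $x,x'\in A$ with $u\cdot x>u\cdot x'$. A multiple of $u$ satisfies it, and its coefficients are integers of absolute value at most $2^{b+1}$. By Cramer's rule it has a solution $u_0$ with $\|u_0\|_\infty\le d!\,2^{(b+1)d}$.

Let $\mathcal U$ be the cube of vectors $u'$ with $\|u'-u_0\|_\infty\le2^{-b-2}/d$. Every such vector preserves all strict inequalities of $u$ on $A$. Thus $u'\cdot y\ge u'\cdot x$ implies $u\cdot y\ge u\cdot x$, and $u'$ is compatible. The ellipsoid method applies to $\mathcal U$ with $B=\mathrm{poly}(d,b)$.

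Suppose that the samples are representative, which holds with probability at least $1-\gamma$. By Propositions~\ref{prop:zoom} and~\ref{prop:refute}(a), any returned $c$ is non-zero and satisfies
\[
c\cdot(u'-v_0)>c\cdot(v-v_0)\ge-\theta\|c\|_\infty\qquad\text{for all }u'\in\mathcal U.
\]
It is therefore a valid reply. Within $\mathrm{poly}(d,b)$ proposals we reach a score $v$ for which no vector is returned. By Propositions~\ref{prop:zoom} and~\ref{prop:refute}(b), this score has $\err(v)\le\varepsilon$.

Each proposal takes polynomial time. We stop after the stated number of proposals in any case, so the time bound holds for all samples. The last statement of the theorem follows from Claim~\ref{cl:basic}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
(a) Turn a labeled example into the report $(x,0)$ if its label is positive, and into $(0,x)$ otherwise. Let $D$ be the equal mixture of $D_0$ and the point $0$. Put $K(x,0)=\one\{f(x)=1\}$ and $K(0,x)=\one\{f(x)=-1\}$, with $K=0$ elsewhere. Then~\eqref{eq:down} holds. Where $K=1$ we have $N=4(1-2e(x))D^2$, and elsewhere $N=0$. Finally, $\err(v)=\frac14\Pr_{D_0}[f(x)\,v\cdot x\le0]$, so a score with small error is an accurate classifier.

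(b) Draw two examples. Report the positively labeled one as the answer if their labels differ, and order them at random otherwise. Let $q(x)$ be the probability that $x$ is labeled positive, and let $D=D_0$. Then
\[
M(x,x')-M(x',x)=2\big(q(x)-q(x')\big)D^2(x,x').
\]
With $K(x,x')=\one\{f(x)=1,\ f(x')=-1\}$, the bounds hold across the two levels for $\alpha=1-2e_0$ and $\beta=2$.

Suppose that $\err(v)\le\varepsilon$. If $\{f=1\}$ has mass at most $\sqrt\varepsilon$, a constant classifier is accurate. Otherwise let $t$ be the least value for which $\{f=1,\ v\cdot x\le t\}$ has mass greater than $\sqrt\varepsilon$. Then $\{f=-1,\ v\cdot x\ge t\}$ and $\{f=1,\ v\cdot x<t\}$ each have mass at most $\sqrt\varepsilon$. In both cases some threshold of $v\cdot x$, possibly infinite, disagrees with $f$ with probability at most $2\sqrt\varepsilon$. Minimizing empirical error over thresholds on fresh examples then gives disagreement $O(\sqrt\varepsilon/(1-2e_0))$ with high probability.
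\end{proof}

\end{document}
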